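# Sliced Regression under Contamination: Exact Minimax Rates for the Central Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract**

By comparing the slice indicators of observations whose projected predictors nearly coincide, we estimate the central subspace (CS) when a fraction $\epsilon$ of the sample is contaminated. We assume fixed dimensions, a conditional distribution function of Hölder smoothness $s>1$, an unknown predictor density of smoothness $t>0$, and a nondegenerate outer product of gradients. No linearity condition is used. Let $d$ be the CS dimension and $\beta=s+t$. Under one further restriction, which holds whenever $s\le 2t+1$ or $d\le2\beta$, we find the minimax risk up to constants in three contamination models. For random response outliers it is $n^{-1/2}+n^{-2\beta/(2\beta+d)}+\epsilon$. Huber contamination adds the term $\{\epsilon/(n\log n)\}^{\beta/(\beta+d)}$, while adversarial contamination adds $(\epsilon/n)^{\beta/(\beta+d)}$. The rates can be attained without knowing $\epsilon$ or $d$. In particular, the rate $n^{-1/2}+\epsilon$ is attainable for all $\epsilon$ if and only if $d\le2\beta$.

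KEY WORDS: adversarial contamination; Huber's model; minimax rate; sliced regression; sufficient dimension reduction

## 1. INTRODUCTION

Wang and Xia (2008) introduced sliced regression (SR), which joins the slicing of Li (1991) to the minimum average variance estimation of Xia et al. (2002). SR recovers the central subspace (Cook, 1998, CS) exhaustively and needs no linearity condition. For a clean sample, a known CS dimension $d$, and a bandwidth $\hbar$, their Theorem 1 bounds the estimation error by

$$O_p\{\hbar^4+\log n/(n\hbar^{d})+n^{-1/2}\}. \tag{1.1}$$

The best bandwidth gives $(\log n/n)^{4/(d+4)}+n^{-1/2}$, which is the parametric rate for $d\le3$.

Several related guarantees are available. Xia (2007) obtained $\sqrt n$-consistency for $d\le3$ with four derivatives of the conditional density and two of the predictor density, and noted that higher-order smoothing extends the range of $d$. For the mean regression, Dalalyan et al. (2008) reached $d\le4$ up to a logarithm, and Yuan et al. (2023) obtained the parametric rate by using knowledge of the predictor density. Ma and Zhu (2013) constructed semiparametrically efficient estimators of the CS. All these results assume that every observation obeys the model.

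Resistance to outliers is one of the main motivations for SR, but (1.1) does not measure it. In the model of Huber (1964), minimax errors often equal the clean rate plus $\epsilon$ (Chen et al., 2018; Du et al., 2018), although smoothness and contamination can interact, as in pointwise density estimation (Liu and Gao, 2017). For a single index and Gaussian predictors, Das et al. (2026) gave an efficient algorithm with error of order $\sqrt\epsilon$. We know of no published minimax rate for the CS under contamination with an unknown predictor distribution.

We determine that rate in three contamination models, under conditions (C1)–(C3) and restriction (2.8) below. With the orders of differentiability used by Xia (2007), the rate is $n^{-1/2}+\epsilon$ for every $d\le12$. Thus $\sqrt n$-consistency survives the arbitrary replacement of $\sqrt n$ observations. For larger $d$, the three models have different rates, which we identify including the logarithmic factor. The upper bounds are attained by new sliced estimators; we make no claim about the original SR algorithm.

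Several ingredients come from earlier work.

- Correcting a close pair by polynomial interpolation on a coarser block was developed for variance estimation by Aronow and Lopatto (2026) and Dobriban et al. (2026).
- Projection kernels, correlated sign perturbations, and the clean exponent $2\beta/(2\beta+d)$ appear in the functional estimation theory of Robins et al. (2008, 2009).
- Smooth bumps whose squares sum to one, together with a factorization over graph components, are used by Aronow and Lopatto (2026).
- Our feature map is in the spirit of Fukumizu et al. (2009).
- Chebyshev weights and moment matching follow the approach of Wu and Yang (2019). A comparable logarithmic gain occurs in tolerant distribution testing (Canonne et al., 2022).

Section 2 gives the estimators and the theorems, Section 3 illustrates the rates, and Section 4 lists what remains open. The proofs are in the appendices.

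## 2. THE PAIRED SLICED REGRESSION METHOD

### 2.1. Model and Notations

Let $(X,Y)\in\mathbb R^p\times\mathbb R$ have law $P$, and suppose that

$$Y\perp\!\!\!\perp X\mid B_0^\top X,\qquad B_0^\top B_0=I_{d_0},\qquad 1\le d_0<p. \tag{2.1}$$

We write $|\cdot|$ for Euclidean and operator norms. The Hölder norm $\|\cdot\|_{C^a}$ bounds all derivatives of order less than $a$, together with the $(a-\lceil a\rceil+1)$-Hölder constants of those of order $\lceil a\rceil-1$.

Fix a probability measure $\nu$ on the response thresholds. A finitely supported $\nu$ gives ordinary slicing, while a $\nu$ with full support uses all slices. Given $s>1$ and $t,L,\lambda>0$, let $\mathcal P$ be the set of laws satisfying (2.1) and the following conditions.

**(C1)** On $\{|x|<2\}$, the law of $X$ has a density $f$, which is the restriction of a function with $C^t(\mathbb R^p)$ norm at most $L$.

**(C2)** On $\{|x|<2\}$, $P(Y\le y\mid X=x)=G(y|B_0^\top x)$, where $G$ is measurable and $\|G(y|\cdot)\|_{C^s(\mathbb R^{d_0})}\le L$ for every $y$.

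**(C3)** $\int E\{\nabla G(y|B_0^\top X)\nabla^\top G(y|B_0^\top X)I(|X|\le1)\}\,\nu(dy)\succeq\lambda I_{d_0}$.

Condition (C3) is a quantitative form of the rank property in Proposition 2 of Wang and Xia (2008). Any sufficient subspace contains $B_0\nabla G(y|B_0^\top x)$ whenever $|x|<2$ and $f(x)>0$. Hence (C3) implies that $B_0$ spans the CS. The radii only fix a scale. We assume neither moments of $X$ nor a lower bound on $f$.

For $0\le\epsilon\le1/2$, we consider three ways of observing $n$ data points.

**(R) Random response outliers.** The data are i.i.d. from $(1-\epsilon)P+\epsilon P'$, where $P'$ is any law with the same $X$-marginal as $P$.

**(H) Huber contamination.** The data are i.i.d. from $(1-\epsilon)P+\epsilon P'$, where $P'$ is arbitrary.

**(A) Adversarial contamination.** An adversary inspects an i.i.d. sample from $P$ and replaces at most $n\epsilon$ observations by arbitrary values.

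For $\star\in\{R,H,A\}$, define

$$\mathcal R_\star(n,\epsilon)=\inf_{\hat B}\sup E|\hat B\hat B^\top-B_0B_0^\top|.$$

The supremum is over $P\in\mathcal P$ and all contaminations allowed by model $\star$. Estimators may be randomized.

The working dimension $d$ equals $d_0$ unless stated otherwise. For a $p\times d$ matrix $B$ with orthonormal columns, put $\Delta(B)=|(I_p-BB^\top)B_0|$. This equals $|BB^\top-B_0B_0^\top|$ if $d=d_0$, and equals one if $d<d_0$. Put $\beta=s+t$ and

$$\rho=n^{-1/2}+n^{-2\beta/(2\beta+d)}.$$

The positive constants $c,C,n_0$ depend only on $(p,s,t,L,\lambda)$ and on fixed tuning constants. They may change from line to line.

### 2.2. The Motivation

If $B$ spans the CS, the slice indicators are uncorrelated with every function of $X$ given $U=B^\top X$. We test this property using pairs of observations with nearly equal $U$.

Divide $\mathbb R^d$ into cubic *blocks* $Q$ of side $h_0=n^{-1/d}$. Divide each block into *cells* $J$ of side $h$, where $h_0/h$ is an integer, and put $M=n^2h^d$. An observation is said to lie in a block or cell if $|X|<2$ and $U$ belongs to it. By (C1), $P(Q)\le C/n$ and $P(J)\le4^{p-d}Lh^d$. At most $Cn$ blocks can be occupied.

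We use four further objects.

- The slice indicator is $z=I(Y\le\cdot)\in L^2(\nu)$.
- The feature vector is $\Phi(x)=(x^\alpha/\sqrt{\alpha!})_{\alpha\in\mathbb N_0^p}\in\ell^2$.
- The trimming function $\omega:\mathbb R^p\to[0,1]$ is infinitely differentiable, equals one on $\{|x|\le3/2\}$, and has support in $\{|x|<2\}$.
- The kernel $\Pi(u,u')$ represents the Lebesgue orthogonal projection onto functions that are polynomials of degree at most $\beta$ on each cell. It vanishes unless $u,u'$ share a cell, and $|\Pi|\le Ch^{-d}$.

Let $m$ be the number of monomials of degree less than $s$ in $d$ variables. Take $m$ observations $(X_i,Y_i)$ in one block and call them *anchors*. Let $D$ be the determinant of these monomials evaluated at $U_1,\dots,U_m$, after the block is rescaled to $[0,1)^d$. If $D\ne0$, let $\hat z(u)$ be the polynomial of degree less than $s$ with $\hat z(U_i)=z_i$. For two more observations $(X,Y),(X',Y')$ in the block, define

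$$\psi=D^2\Big\{\prod_{i=1}^m\omega(X_i)\Big\}\omega(X)\omega(X')\,h^d\Pi(U,U')\,\{z-\hat z(U)-z'+\hat z(U')\}\otimes\{\Phi(X)-\Phi(X')\}. \tag{2.2}$$

Set $\psi=0$ if $D=0$. The kernel $\psi$ takes values in the Hilbert space $L^2(\nu;\ell^2)$. By Cramer's rule, $\|\psi\|\le C$ for all possible data.

**Proposition 1.** *Let $P\in\mathcal P$ and $1\le d\le d_0$. For any deterministic weights $w_J\in[c,1]$, put*

$$\mu(B)=M^{-1}\sum_Q\sum_{J\subset Q}w_J\,n^{m+2}\int_{Q^m\times J^2}\psi\,dP^{\otimes(m+2)}. \tag{2.3}$$

*There are constants $c_1,C>0$ such that, for $n\ge n_0$, all $B$, and all $h$ as above,*

$$c_1\Delta(B)-Cb_h\le\|\mu(B)\|\le C\{\Delta(B)+b_h\},\qquad b_h=h^\beta+h^{2t+1}h_0^{s-1}.$$

The proof is in Appendix A. The bound is global in $B$, so no $p$-dimensional pilot smoother is needed. The freedom in the weights lets us limit the influence of outliers.

### 2.3. A Basic Estimate

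Draw independent Poisson variables $N_1,N_2$ with mean $n/4$. The first $N_1$ observations form the anchor sample, and the next $N_2$ form the pair sample. If $N_1+N_2>n$, return an arbitrary estimate. Otherwise define

$$T(B)=\sum_Q\psi(\text{first $m$ anchor observations in }Q;\ \text{first two pair observations in }Q). \tag{2.4}$$

A term is zero if the required observations do not exist. Replacing one observation affects at most two blocks, so it changes $T(B)$ by at most $C$.

Let $\mathcal G$ be a maximal $\rho$-separated set of $d$-dimensional subspaces, with distance given by the operator norm of the difference of projections. Fix an orthonormal basis for each member. The basic estimate minimizes $\|T(B)\|$ over $\mathcal G$.

### 2.4. The Refined Estimate

Huber outliers can pile up in a cell, but their number there is random. This allows part of their contribution to be cancelled in expectation. Let $\mathsf T_K$ be the Chebyshev polynomial of degree $K\ge1$. Define $\chi$ and $a_0,a_1,\dots$ by

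$$\chi(l)=e^{-l}\,\frac{1-\mathsf T_K(1-l/K)}{Kl},\qquad e^{-l}\sum_{j\ge0}a_j\frac{l^j}{j!}=l^2\chi(l).$$

**Proposition 2.** *We have $a_0=a_1=0$, $a_2=2$, and $|a_j|\le2e^K$. For $l>0$, $|\chi(l)|\le\min\{1,2/(Kl)\}$. Moreover, $|\chi'|\le2K$ on $[0,2K]$, and $\chi\ge1/2$ on $[0,1/(4K)]$.*

Let $N_J$ be the number of pair observations in $J$. The refined estimate minimizes over $\mathcal G$ the norm of

$$T^\sharp(B)=\sum_Q\sum_{J\subset Q}a_{N_J}\,\psi(\text{first $m$ anchor observations in }Q;\ \text{first two pair observations in }J). \tag{2.5}$$

To specify the bandwidths, put

$$h_R=n^{-2/(2\beta+d)},\qquad h_H=\{\epsilon/(n\log n)\}^{1/(\beta+d)},\qquad h_A=(\epsilon/n)^{1/(\beta+d)}.$$

- In model (R), use $T$ with $h=\min(h_0,h_R)$.
- In model (A), use $T$ with $h=\min\{h_0,\max(h_R,h_A)\}$.
- In model (H), if $d\le2\beta$ or $\epsilon\ge n^{-\beta/d}$, use $T$ with $h=h_0$.
- In the remaining case of model (H), use $T^\sharp$ with

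$$K=\lceil\alpha\log n\rceil,\quad \alpha=\min\Big\{\frac{\beta}{3d},\frac12-\frac{2\beta}{2\beta+d}\Big\},\quad h=\min\{(4^pLnK)^{-1/d},\max(h_R,h_H)\}. \tag{2.6}$$

In each case, round $h$ up so that $h_0/h$ is an integer. This changes $h$ by a factor of at most two. Call the resulting estimate $\hat B_\star(\epsilon)$. Its target rate is $r_\star(\epsilon)$, where

$$r_R=\rho+\epsilon,\qquad r_H=\rho+\epsilon+\Big(\frac{\epsilon}{n\log n}\Big)^{\beta/(\beta+d)},\qquad r_A=\rho+\epsilon+\Big(\frac\epsilon n\Big)^{\beta/(\beta+d)}. \tag{2.7}$$

### 2.5. Estimating the CS Dimension and Adapting to the Contamination

For each $d<p$, compute $V_d=\min_{B\in\mathcal G}\|T(B)\|/n$ with $h=h_0=n^{-1/d}$. Let $\hat d$ be the smallest $d$ with $V_d\le\tau$, or $p-1$ if there is none.

We handle unknown $\epsilon$ by the comparison principle of Lepskii (1991). In dimension $\hat d$, let $\epsilon_j$ solve $r_\star(\epsilon_j)=2^j\rho$ for $j=0,1,\dots$, as long as $\epsilon_j\le1/2$. Put $\hat B_j=\hat B_\star(\epsilon_j)$. Let $\hat\jmath$ be the smallest $j$ such that

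$$|\hat B_j\hat B_j^\top-\hat B_i\hat B_i^\top|\le2\kappa\,2^i\rho\quad\text{for all }i\ge j.$$

The final estimate is $\tilde B_\star=\hat B_{\hat\jmath}$. Here $\tau$ and $\kappa$ are positive tuning constants.

### 2.6. Theoretical Results

The upper bounds require

$$d_0(s-1-2t)\le2(s+t)(s-1). \tag{2.8}$$

This holds for every $d_0$ if $s\le2t+1$. It also holds whenever $d_0\le2(s+t)$.

**Theorem 1.** *Let $s>1$, $t>0$, $n\ge n_0$, $0\le\epsilon\le1/2$, and $\star\in\{R,H,A\}$.*

*(i) Suppose (2.8) holds. For every $P\in\mathcal P$ and every contamination allowed by model $\star$, the estimate $\hat B=\hat B_\star(\epsilon)$ satisfies*

$$\Pr\{|\hat B\hat B^\top-B_0B_0^\top|>Cr_\star(\epsilon)+x\rho\}\le Ce^{-cx},\qquad x\ge0.$$

*(ii) Suppose $L\ge L_0$ and $\lambda\le\lambda_0$, where $L_0,\lambda_0>0$ depend only on $(p,s,t)$. Then $\mathcal R_\star(n,\epsilon)\ge cr_\star(\epsilon)$, whether or not (2.8) holds. In model (A), this remains true if the adversary may alter only responses.*

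*Under both sets of assumptions, $\mathcal R_\star(n,\epsilon)\asymp r_\star(\epsilon)$ uniformly in $\epsilon$.*

**Theorem 2.** *Let $\tau$ be sufficiently small and $\kappa$ sufficiently large, depending on $(p,s,t,L,\lambda)$. There is $\bar\epsilon>0$ such that the following hold for $n\ge n_0$, uniformly over $P\in\mathcal P$ and the contaminations of model $\star$.*

*(i) If $\epsilon\le\bar\epsilon$, then $\Pr(\hat d\ne d_0)\le Ce^{-cn}$.*

*(ii) If (2.8) holds, then $E|\tilde B_\star\tilde B_\star^\top-B_0B_0^\top|\le Cr_\star(\epsilon)$ for every $\epsilon\in[0,1/2]$.*

Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

**Remark 2.1.** The last term of $r_A$ reflects a competition between bias and the supply of pairs. Cells of side $h$ give bias $h^\beta$ and about $n^2h^d$ pairs, of which an adversary can alter $n\epsilon$. Balancing $h^\beta$ with $\epsilon/(nh^d)$ gives $h_A$. In model (H), the weights $a_j$ reduce the second quantity by a factor of order $\log n$.

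### 2.7. Some Practical Issues

No infinite-dimensional computation is needed, because $\langle\Phi(x),\Phi(x')\rangle=e^{x^\top x'}$ and $\langle z,z'\rangle=\nu([\max(Y,Y'),\infty))$. For fixed $p$, the size of $\mathcal G$ is polynomial in $n$. Its exponent grows with $p$, however, and the tuning uses the constants of the class. The estimators establish what accuracy is attainable, and we have not evaluated them numerically.

## 3. TWO EXAMPLES

The technical conditions for (1.1) appear in a separate supplement. As a benchmark, we use the orders $s=4$ and $t=2$ from the closely related theory of Xia (2007). Then $\beta=6$, and (2.8) holds in every dimension.

*Example 1.* Let $d_0=12$. The best bound from (1.1) is $(\log n/n)^{1/4}$, for clean data. Theorem 1 gives $n^{-1/2}$, even after $\sqrt n$ arbitrary replacements.

*Example 2.* Let $d_0=18$ and $\epsilon=n^{-2/5}$. The best bound from (1.1), again for clean data, is $(\log n/n)^{2/11}$. The minimax rates are as follows.

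| Model | (R) | (H) | (A) |
|---|---|---|---|
| Rate | $n^{-2/5}$ | $n^{-7/20}(\log n)^{-1/4}$ | $n^{-7/20}$ |

More generally, the three rates in (2.7) differ when $d>2\beta$ and $\epsilon=n^{-a}$ with $\beta/d<a<d/(2\beta+d)$.

## 4. CONCLUDING REMARKS

Under the assumptions of Theorem 1, contamination costs exactly order $\epsilon$ when $d_0\le2(s+t)$. In higher dimensions this remains true for random response outliers. Outliers that can cluster in the predictors, or that are chosen after the predictors are seen, can cost an additional power of $n$.

When (2.8) fails, our lower bounds remain valid, but we have not shown them to be sharp. We also leave open adaptation to $(s,t)$, growing $p$, and a practical algorithm attaining these rates.

## APPENDIX A. PROOFS OF THE PROPOSITIONS

### Proof of Proposition 1

Write $\Delta=\Delta(B)$, $P_B=BB^\top$, $\tilde f=\omega f$, and $\varsigma=\min(s-1,t,1)$. Use orthonormal coordinates $x=(u,v)$ with $u=B^\top x$.

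*Step 1: Decomposition.* Fix $y$, and write

$$G(y|B_0^\top x)=g(u)+e(x),\qquad g(u)=G(y|B_0^\top Bu).$$

Then $\|g\|_{C^s}\le C$, and

$$e(x)=\int_0^1\nabla^\top G\big(y\,\big|\,B_0^\top\{P_Bx+r(I_p-P_B)x\}\big)\,B_0^\top(I_p-P_B)x\,dr.$$

Consequently, on $\{|x|\le3\}$,

$$|e(x)|\le C\Delta,\qquad |e(x)-e(x')|\le C\Delta|x-x'|^\varsigma. \tag{A.1}$$

Let $q(x)=\langle\theta,\Phi(x)\rangle$ with $|\theta|\le1$. Each derivative of $q$ is bounded on this ball, uniformly in $\theta$. Thus $f_q(u)=\int q\tilde f\,dv$ and $f_1(u)=\int\tilde f\,dv$ have $C^t$ norms at most $C$.

The kernel $\psi$ is linear in the slice indicators. Integrating out the responses therefore replaces each indicator by $g+e$. Fix anchor predictors in $Q$ with $D\ne0$. Let $\hat g$ and $\hat e$ interpolate the values of $g$ and $e$ at the anchors, and put $\zeta=D^2(g-\hat g-\hat e)$, a function of $u$.

Apart from the factor $h^d\prod_i\omega(X_i)$, the integral of $\langle\psi(y),\theta\rangle$ over a pair in $J$ equals $R_J+D^2A_J$, where

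$$R_J=\iint_{J^2}\Pi(u,u')\{\zeta(u)-\zeta(u')\}\{f_q(u)f_1(u')-f_1(u)f_q(u')\}\,du\,du',$$

$$A_J=\iint_{J^2}\Pi(u,u')F(u,u')\,du\,du',$$

$$F(u,u')=\iint\{e(x)-e(x')\}\{q(x)-q(x')\}\tilde f(x)\tilde f(x')\,dv\,dv'.$$

*Step 2: The bias.* Interpolation reproduces the Taylor polynomial of $g$ at the center of $Q$. On $Q$, the Taylor remainder is $O(h_0^s)$ and its gradient is $O(h_0^{s-1})$. Cramer's rule gives

$$D^2|\nabla(g-\hat g)|\le Ch_0^{s-1},\qquad D^2|\hat e|\le C\Delta.$$

Subtracting a constant from $\zeta$ does not change $R_J$. We may therefore assume $|\zeta|\le C(hh_0^{s-1}+\Delta)$ on $J$.

Let $\Pi^\perp$ be the complementary projection in $L^2(J)$. Expanding $R_J$ and using the symmetry of $\Pi$ gives

$$R_J=2\langle\Pi^\perp(\zeta f_1),\Pi^\perp f_q\rangle-2\langle\Pi^\perp(\zeta f_q),\Pi^\perp f_1\rangle.$$

On $J$, the function $\zeta$ is within $Ch^s$ of a polynomial $\zeta^0$ of degree less than $s$. Similarly, $f_q$ is within $Ch^t$ of a polynomial $f_q^0$ of degree less than $t$. Their product has degree at most $\beta$, and

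$$|\zeta f_q-\zeta^0f_q^0|\le|\zeta||f_q-f_q^0|+|\zeta-\zeta^0||f_q^0|\le C\{h^t(hh_0^{s-1}+\Delta)+h^s\}.$$

The same bounds hold for $f_1$. By the Cauchy–Schwarz inequality,

$$|R_J|\le Ch^d(b_h+\Delta h^{2t}).$$

*Step 3: The leading term.* By (A.1) and (C1), $|F(u,u')-F(u,u)|\le C\Delta h^\varsigma$ on $J^2$. Also $\int_J\Pi(u,u')\,du'=1$. Hence

$$A_J=\int_JF(u,u)\,du+O(\Delta h^{d+\varsigma}).$$

Now integrate over the anchors and sum over the cells. Since $nP(Q)\le C$, and by homogeneity in $\theta$, every $\theta\in\ell^2$ satisfies

$$\langle\mu(B)(y),\theta\rangle=\int W(u)F(u,u)\,du+O\{|\theta|(b_h+\Delta h^\varsigma)\}. \tag{A.2}$$

Here, for $u\in J\subset Q$,

$$W(u)=w_Jn^m\int_{Q^m}D^2\prod_{i=1}^mf_1(u_i)\,du_i.$$

The Lebesgue integral $n^m\int_{Q^m}D^2$ is a positive constant. Thus $c(\inf_Qf_1)^m\le W\le C$ on $Q$. The upper bound now follows from (A.1) and (A.2).

*Step 4: The signal.* Suppose $\Delta>0$, and put $k_y(x)=(I_p-P_B)B_0\nabla G(y|B_0^\top x)$. Its size and its $\varsigma$-Hölder constant are at most $C\Delta$. By (C3),

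$$\iint_{|x|\le1}|k_y(x)|^2f(x)\,dx\,\nu(dy)\ge\lambda\Delta^2.$$

The inner integral is at most $C\Delta^2$. It is therefore at least $\lambda\Delta^2/2$ on a set of thresholds of $\nu$-measure at least $c$. Fix $y$ in this set. Then some $x_0$ with $|x_0|\le1$ has $f(x_0)\ge c$ and $|k_y(x_0)|\ge c\Delta$.

Choose the first $v$-axis along $k_y(x_0)$. On a cube about $x_0$ with a fixed small side, $\tilde f\ge c$ and $\partial e/\partial v_1\ge c\Delta$. For $n\ge n_0$, we also have $W\ge c$ on the central half of the projection of this cube. It follows that

$$\mathcal E:=\int W(u)\iint\{e(u,v)-e(u,v')\}^2\tilde f(u,v)\tilde f(u,v')\,dv\,dv'\,du\ge c\Delta^2.$$

By (A.1), the functions $e/\Delta$ belong to a fixed bounded, equicontinuous family on $\{|x|\le2\}$. By the Arzelà–Ascoli and Weierstrass theorems, this family has a finite uniform $\eta$-net of polynomials for every $\eta>0$. We can thus choose $\theta$ with $|\theta|\le C_\eta$ and $|q-e/\Delta|\le\eta$ on the ball. For a small fixed $\eta$,

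$$\int W(u)F(u,u)\,du\ge\mathcal E/\Delta-C\eta\Delta\ge c\Delta.$$

Since $h\le h_0\to0$, (A.2) gives $|\mu(B)(y)|\ge c\Delta-Cb_h$ for $n\ge n_0$. This holds on a set of $\nu$-measure at least $c$, which proves the lower bound. ∎

### Proof of Proposition 2

The function $\varphi(l)=e^l\chi(l)$ is a polynomial of degree $K-1$ with $\varphi(0)=1$. On $[-1,1]$ we have $|\mathsf T_K|\le1$ and $|\mathsf T_K'|\le K^2$. Hence $0\le\varphi(l)\le\min\{1,2/(Kl)\}$ on $[0,2K]$.

Markov's polynomial inequality states that $\sup|q'|\le(2K^2/\ell)\sup|q|$ on an interval of length $\ell$, for $q$ of degree at most $K$. It gives $|\varphi'|\le K$ on $[0,2K]$. Thus $|\chi'|\le2K$ there, and $\chi\ge1/2$ on $[0,1/(4K)]$.

For $l>2K$, we have $|\mathsf T_K(1-l/K)|\le(2l/K)^K\le e^l$. Hence $|\chi(l)|\le2/(Kl)\le1$.

The values of $a_0,a_1,a_2$ follow from the definition. Finally,

$$|\mathsf T_K^{(i)}(1)|=\Big|\prod_{r=0}^{i-1}\frac{K^2-r^2}{2r+1}\Big|\le\frac{K^{2i}}{i!}.$$

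For $j\ge2$, this yields $|a_j|=jK^{-j}|\mathsf T_K^{(j-1)}(1)|\le2K^{j-2}/(j-2)!\le2e^K$. ∎

## APPENDIX B. PROOFS OF THE UPPER BOUNDS

We use the Hilbert-space Bernstein inequality, which follows from Pinelis (1994, Theorem 3.4). If $Z_i$ are independent and centered in a separable Hilbert space, $\|Z_i\|\le A$, and $\sum_iE\|Z_i\|^2\le V$, then

$$\Pr\Big(\Big\|\sum_iZ_i\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2V+2Ax/3}\Big). \tag{B.1}$$

Extend the underlying i.i.d. sequence indefinitely. The anchor and pair samples then become independent Poisson processes. Given its count, the observations in a block or cell, taken in their original order, are i.i.d.

The extension matters only when $N_1+N_2>n$, an event of probability at most $e^{-cn}$. This probability can be absorbed in Theorem 1(i), because that statement is trivial for $x>1/\rho$, and $1/\rho\le\sqrt n$.

### Proof of Theorem 1(i)

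For $n\ge n_0$, every bandwidth in Section 2.4 lies in $[\min(h_0,h_R),h_0]$. Hence $M\rho^2\ge1$.

Condition (2.8) is equivalent to $h_0^{s-1}\le h_R^{s-1-t}$. It follows that $h_0^{s-1}\le h^{s-1-t}$ on this bandwidth interval; when $s\le t+1$, the inequality is immediate. Therefore $b_h\le2h^\beta$.

*Step 1: Minimization over the net.* Let $S(B)$ denote $T(B)/M$ or $T^\sharp(B)/M$. We shall find a number $b^*$ and random variables $Z_B$ such that, for each $B\in\mathcal G$,

$$\|S(B)-\mu(B)\|\le b^*+\rho Z_B,\qquad \Pr(Z_B>x)\le Ce^{-cx}, \tag{B.2}$$

where $\mu(B)$ has the form (2.3).

Assume (B.2) for now. A volume comparison in the space of $p\times p$ matrices shows that at most $(1+2j)^{p^2}$ members of $\mathcal G$ have $\Delta(B)\le j\rho$. Put

$$Z=\max_{B\in\mathcal G}\{Z_B-c_1\Delta(B)/(2\rho)\}_+.$$

A union bound gives

$$\Pr(Z>x)\le Ce^{-cx}\sum_{j\ge1}(1+2j)^{p^2}e^{-c(j-1)}\le Ce^{-cx}.$$

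Choose $B^*\in\mathcal G$ with $\Delta(B^*)\le\rho$. Proposition 1 yields

$$\tfrac12c_1\Delta(\hat B)-Ch^\beta-b^*-\rho Z\le\|S(\hat B)\|\le\|S(B^*)\|\le C(\rho+h^\beta)+b^*+\rho Z.$$

Thus $\Delta(\hat B)\le C(\rho+h^\beta+b^*+\rho Z)$. It remains to prove (B.2) with $h^\beta+b^*\le Cr_\star(\epsilon)$.

*Step 2: The basic statistic.* A Poisson variable $N$ of mean $l$ satisfies

$$e^{-l}l^k/k!\le\Pr(N\ge k)\le l^k/k!.$$

Since $nP(Q)\le C$, the clean mean $ET(B)/M$ has the form (2.3), with weights in $[c,1]$.

The terms of $T(B)$ are independent and bounded. A nonzero term requires two pair observations in one cell, so their second moments sum to at most $C\sum_J\{nP(J)\}^2\le CM$. By (B.1) and $M\rho^2\ge1$, (B.2) holds for clean data with $b^*=0$.

In model (R), the predictor law is unchanged and the conditional slice means change by at most $\epsilon$. The same concentration bound holds. By linearity of $\psi$ in the indicators, the mean of $T$ moves by at most $CM\epsilon$. Thus $b^*=C\epsilon$, while $h^\beta\le C\rho$.

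In model (A), the replacements change every $T(B)$ by at most $Cn\epsilon$. Hence

$$b^*=C\epsilon/(nh^d)\le C(\epsilon+h_A^\beta),\qquad h^\beta\le C(\rho+h_A^\beta).$$

In model (H) with $h=h_0$, regard the sample as a clean one with a $\mathrm{Binomial}(n,\epsilon)$ number of replacements. Here $M=n$, and Hoeffding's inequality gives (B.2) with $b^*=C\epsilon$. In the cases where this bandwidth is used, $h_0^\beta\le\rho+\epsilon$.

*Step 3: The refined statistic.* Now suppose $d>2\beta$ and $\epsilon<n^{-\beta/d}$. Put $b^*=C\epsilon/(Knh^d)$. By (2.6),

$$\epsilon\le Cb^*,\qquad b^*\le C(\epsilon+h_H^\beta)\le Cn^{-\beta/d},\qquad h^\beta\le C(\rho+h_H^\beta). \tag{B.3}$$

Let $\tilde P$ be the contaminated law. Let $\gamma_J$ and $\tilde\gamma_J$ be the restrictions of $nP/4$ and $n\tilde P/4$ to $J$, with masses $l_J$ and $\tilde l_J$. Write $\eta_J=\|\tilde\gamma_J-\gamma_J\|$ for the total variation norm. Then

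$$l_J\le\min\{1/(4K),Cnh^d\},\qquad \sum_Jl_J\le n,\qquad\sum_J\eta_J\le n\epsilon.$$

Condition on the anchor sample. The cell terms in (2.5) are independent and bounded by $Cn^\alpha$. Since $\Pr(N_J\ge k)\le l_J^k+\eta_J$, Proposition 2 bounds the sum of their second moments by

$$C\sum_J\{l_J^2+n^{2\alpha}(l_J^3+\eta_J)\}\le C(M+M^2n^{2\alpha-1}+n^{2\alpha+1}\epsilon).$$

The choice of $\alpha$ gives $n^{2\alpha-1}\le\rho^2$ and $n^\alpha\le C/\rho\le CM\rho$. By (B.3),

$$n^{2\alpha+1}\epsilon\le CKMn^{2\alpha-\beta/d}\le CM.$$

The second moments therefore sum to at most $C(M\rho)^2$. By (B.1), $T^\sharp$ is within $xM\rho$ of its conditional mean, except with probability $Ce^{-cx}$.

The conditional mean of the term for $J$ is the integral of $\psi$ against $\tilde V_J=\chi(\tilde l_J)\tilde\gamma_J^{\otimes2}$. Put $V_J=\chi(l_J)\gamma_J^{\otimes2}$. If $\eta_J\le1/K$, Proposition 2 gives

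$$\|\tilde V_J-V_J\|\le\eta_J(l_J+\tilde l_J)+2K\eta_Jl_J^2\le C\eta_J/K.$$

If $\eta_J>1/K$, it gives

$$\|\tilde V_J-V_J\|\le2(l_J+\tilde l_J)/K\le C\eta_J/K.$$

Consequently, the conditional mean of $T^\sharp$ is within $Cn\epsilon/K$ of

$$T^\circ=\sum_Q\sum_{J\subset Q}\int\psi(\text{anchors of }Q;\cdot)\,dV_J.$$

This is a sum of at most $Cn$ independent block terms, each bounded by $C\sum_{J\subset Q}l_J^2\le CM/n$. By (B.1), it is within $xM\rho$ of its mean, except with probability $Ce^{-cx}$.

The anchor processes in $Q$ under $P$ and $\tilde P$ can be coupled to differ with probability at most $\sum_{J\subset Q}\eta_J$. Thus $ET^\circ$ is within $CM\epsilon$ of its value for clean anchors. That value is $M\mu(B)$ for a vector of the form (2.3), because $1/2\le\chi(l_J)\le1$.

These bounds prove (B.2), and (B.3) completes the proof. ∎

### Proof of Theorem 2

(i) Take $\tau\le c_1/2$, with $c_1$ valid for all $d\le d_0$. Each net has polynomial size. By (B.1) with $M=n$, outside an event of probability $Ce^{-cn}$, the clean statistics satisfy $\|T(B)/n-\mu(B)\|\le\tau/4$ for all $d\le d_0$ and all net points.

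In each model, at most $2n\bar\epsilon$ observations are replaced, except with probability $e^{-cn}$. For small $\bar\epsilon$, these replacements change $T/n$ by at most $\tau/4$.

For $d<d_0$, we have $\Delta(B)=1$, so Proposition 1 gives $V_d\ge c_1-o(1)-\tau/2>\tau$. For $d=d_0$, it gives $V_d\le o(1)+\tau/2\le\tau$. Hence $\hat d=d_0$ outside the exceptional events.

(ii) The loss is at most one. The claim is therefore trivial if $\epsilon>\bar\epsilon$. It is also trivial if $\epsilon$ exceeds the last $\epsilon_j$, since then $r_\star(\epsilon)\ge1/4$. In the other cases, (i) lets us replace $\hat d$ by $d_0$ at a cost of $Ce^{-cn}$.

Let $j_*$ be the first index with $\epsilon_{j_*}\ge\epsilon$, so that $2^{j_*}\rho\le2r_\star(\epsilon)$. The contamination models are nested in $\epsilon$. For $j\ge j_*$ and large $\kappa$, Theorem 1(i) gives

$$\Pr\{\Delta(\hat B_i)>\kappa2^i\rho\text{ for some }i\ge j\}\le Ce^{-c2^j}.$$

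Outside this event, $\hat\jmath\le j$ and $\Delta(\tilde B_\star)\le3\kappa2^j\rho$. Summing these tail bounds gives $E\Delta(\tilde B_\star)\le C2^{j_*}\rho\le Cr_\star(\epsilon)$. ∎

## APPENDIX C. PROOF OF THE LOWER BOUNDS

We use the usual testing reduction. Suppose two priors each have a fixed CS, the two subspaces are at distance at least $\delta$, and the resulting data laws have total variation distance at most $1/2$. Then the minimax risk is at least $c\delta$. It suffices to obtain each term of (2.7) separately. Throughout, $\eta>0$ is a sufficiently small constant.

Choose $y_-<y_+$ with $\nu([y_-,y_+))\ge1/2$. The response will take these two values, which we code as $y=\pm1$. Let $P_*$ be the uniform law on $\mathcal W=\{|x|<2\}\times\{\pm1\}$. All densities below are relative to $P_*$. Write

$$u=(x_1,\dots,x_d),\qquad v=x_{d+1},\qquad u^\delta=u+(20\delta v,0,\dots,0),$$

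$$g(u)=(u_1+u_2^2+\dots+u_d^2)/20.$$

Then $g(u^\delta)=g(u)+\delta v$. For $\delta\le1/20$, the subspaces defining $u$ and $u^\delta$ are at distance at least $\delta$.

### C.1. The terms $n^{-1/2}$ and $\epsilon$

The gradient of $g$ has a positive definite second moment over the unit ball. Hence, for small $\delta$ and suitable $L_0,\lambda_0$, the densities $1+yg(u)$ and $1+yg(u^\delta)$ belong to $\mathcal P$. Their Kullback–Leibler divergence is at most $C\delta^2$. Taking $\delta=\eta n^{-1/2}$ gives the first term.

Next take $\delta=\eta\epsilon$ with $\epsilon>0$. Contaminate the first law by the density $1+(1-\epsilon)\eta yv$, and the second by the density $1$. The two mixtures coincide. This gives the term $\epsilon$ in models (R) and (H).

In model (A), couple the two samples so that they have the same predictors and, on average, at most $n\delta$ different responses. The adversary converts one into the other whenever the budget permits. By Markov's inequality this fails with probability at most $\eta$, which again gives the term $\epsilon$.

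### C.2. Two priors with the same mean density

Choose $\phi\in C^\infty$, supported in $[-1,1]^d$, with $\sum_{j\in\mathbb Z^d}\phi(u-j)^2=1$. For independent uniform signs $\sigma_j$, put

$$\xi(u)=\sum_j\sigma_j\phi(u/h-j).$$

Let $\xi'$ be an independent copy of $\xi$. Assume $h\le\eta h_0$, set $\delta=h^\beta$, and define

$$p_1=\{1+h^tv\xi(u)\}\,[1+y\{g(u)+h^s\xi(u)\}],$$

$$p_0=\{1+h^tv\xi(u)\}\,[1+y\{g(u^\delta)+h^s\xi'(u^\delta)\}].$$

Both integrate to one by symmetry in $v$. For $n\ge n_0$, each factor lies in $[1/2,3/2]$.

The norms $\|h^t\xi\|_{C^t}$ and $\|h^s\xi\|_{C^s}$ are bounded, and smooth cutoffs supply the extensions in (C1) and (C2). The link gradient is perturbed by $O(h^{s-1})=o(1)$, so (C3) persists. Thus every realization belongs to $\mathcal P$. Since $E\xi(u)^2=1$,

$$Ep_1=Ep_0=1+y\{g(u)+\delta v\}. \tag{C.1}$$

Given $w_1,\dots,w_k\in\mathcal W$, join two points if their $u$-coordinates are within $4h$ in the maximum norm. For $n\ge n_0$ we have $|u^\delta-u|\le h$. Sets of points with no edges between them therefore involve disjoint sets of signs. Let $\mathrm{ST}$ be the number of spanning trees of this graph.

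We use the following bound of Féray et al. (2016, Chapter 9). Suppose bounded variables $Z_1,\dots,Z_k$ have a dependency graph, meaning that disjoint vertex sets with no edges between them index independent families. Then their joint cumulant is at most $2^{k-1}\mathrm{ST}\prod_i\|Z_i\|_\infty$ in absolute value.

Let $\kappa_{j,k}$ be the joint cumulant of $p_j(w_1),\dots,p_j(w_k)$. We claim that

$$\Big|E\prod_ip_1(w_i)-E\prod_ip_0(w_i)\Big|\le C^k\delta,\qquad|\kappa_{1,k}-\kappa_{0,k}|\le C^k\delta\,\mathrm{ST}. \tag{C.2}$$

To prove this, write $p_j=1+yg(u)+A_j+A^*+E_j$, where

$$A_1=h^sy\xi(u),\qquad A_0=h^sy\xi'(u),\qquad A^*=h^tv\{1+yg(u)\}\xi(u).$$

We have $|E_j|\le C\delta$, using $h^s|\xi'(u^\delta)-\xi'(u)|\le Ch^{s-1}\delta$. Expand each moment or cumulant multilinearly into $4^k$ terms. A term containing $E_j$, or containing both $A_j$ and $A^*$, has a product of supremum norms at most $C^k\delta$. Every other term is the same for $j=0$ and $j=1$. This proves (C.2).

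### C.3. The clean nonparametric term and the adversarial term

The two priors give the same joint law to $X_1,\dots,X_n$. Given these predictors, the law of the responses factors over the components of the graph.

On a component of size $k$, the conditional probability of a response vector is

$$\frac{2^{-k}E\prod_ip_j(w_i)}{E\prod_i\{1+h^tv_i\xi(u_i)\}}.$$

This probability is at least $4^{-k}$, and its denominator is at least $2^{-k}$. By (C.1), the two conditional laws agree when $k=1$. By (C.2), for $k\ge2$ their total variation distance is at most $C^k\delta$, and their Kullback–Leibler divergence is at most $C^k\delta^2$.

Given the signs, the predictors are i.i.d. with bounded density. Counting spanning trees shows that the expected number of components of size $k\ge2$ is at most

$$\binom nkk^{k-2}(Ch^d)^{k-1}\le n(Cnh^d)^{k-1}.$$

Since $nh^d\le\eta^d$, we may sum over $k$. This gives two conclusions.

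1. The Kullback–Leibler divergence between the two sample laws is at most $Cn^2h^d\delta^2$.
2. The samples can be coupled to have identical predictors and, on average, at most $Cn^2h^d\delta$ different responses.

If $h_R\le h_0$, take $h=\eta h_R$. The divergence is at most $C\eta$, so the risk is at least $ch_R^\beta=cn^{-2\beta/(2\beta+d)}$ in all three models. If $h_R>h_0$, this term is smaller than $n^{-1/2}$.

If $0<h_A\le h_0$, take $h=\eta h_A$. The expected number of different responses is at most $C\eta n\epsilon$. Under the prior for $p_1$, the adversary draws the coupled sample and substitutes it whenever the budget permits. The resulting law is within $C\eta$ of the clean sample law under the prior for $p_0$. Hence $\mathcal R_A\ge ch_A^\beta$. If $h_A>h_0$, then $h_A^\beta=\epsilon/(nh_A^d)<\epsilon$, and Section C.1 applies. Only responses have been altered.

### C.4. The Huber term

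Put $K=\lceil\log n\rceil$, and assume $\epsilon>0$. If $Knh_H^d>1$, then $h_H^\beta\le2\epsilon$, and Section C.1 applies. Otherwise take $h=\eta h_H$. Then

$$Knh^d\le\eta,\qquad Kn^2h^d\delta\le2\eta n\epsilon. \tag{C.3}$$

*Step 1: Comparing Poisson mixtures.* Finite signed measures on finite multisets of $\mathcal W$ form a commutative Banach algebra. The norm is total variation, the product is convolution under superposition, and the unit $1$ is the point mass at the empty multiset.

For a measure $\gamma$ on $\mathcal W^k$, let $[\gamma]$ be its image on multisets of size $k$. A Poisson process with finite intensity $\gamma$ on $\mathcal W$ has law $\mathrm{PP}(\gamma)=\exp([\gamma]-\|\gamma\|)$.

Let $\mathbb P_j=E\,\mathrm{PP}(2np_jP_*)$, where the expectation is over the signs. The moment–cumulant formula gives

$$\mathbb P_j=\exp\Big\{-2n+\sum_{k\ge1}\frac{(2n)^k}{k!}[\kappa_{j,k}P_*^{\otimes k}]\Big\}.$$

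Indeed, the series converges in norm by the cumulant bound and the inequality $\int\mathrm{ST}\,dP_*^{\otimes k}\le k^{k-2}(Ch^d)^{k-1}$. The two sides then agree on multisets of each size.

Put $\mu_k=(2n)^k(\kappa_{1,k}-\kappa_{0,k})P_*^{\otimes k}/k!$. By (C.1) and (C.2),

$$\mathbb P_1=\mathbb P_0\exp(\mathsf m),\qquad \mathsf m=\sum_{k\ge2}[\mu_k],\qquad\|\mu_k\|\le\delta n(Cnh^d)^{k-1}. \tag{C.4}$$

Since $\int p_j\,dP_*=1$ is nonrandom, integrating out any one coordinate of $\mu_k$ gives zero. Writing $[w]$ for the point mass at the multiset $\{w\}$, we obtain

$$[\mu_k]=\int\prod_{i=1}^k([w_i]-1)\,\mu_k(dw). \tag{C.5}$$

*Step 2: Approximating powers by Poisson laws.* Let $\gamma$ be a probability measure on $\mathcal W$, and put $\zeta=[\gamma]-1$. Then $\|\zeta\|\le2$ and $e^{l\zeta}=\mathrm{PP}(l\gamma)$. For each $k\ge2$, we construct a finitely supported signed measure $\pi_k$ on $(0,\infty)$, not depending on $\gamma$, such that

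$$\int l\,|\pi_k|(dl)\le(CK)^{k-1},\qquad\Big\|\zeta^k-\int(e^{l\zeta}-1)\,\pi_k(dl)\Big\|\le(CK)^{k-1}e^{-K}. \tag{C.6}$$

For $k>K+1$, take $\pi_k=0$. This works because $2^k\le(2e)^ke^{-K}$.

For $k\le K+1$, consider polynomials $q$ of degree at most $K$ on $[0,K/20]$. Markov's polynomial inequality gives $|q^{(k-1)}(0)|\le(40K)^{k-1}\sup|q|$. It also shows that a sufficiently fine finite grid in $(0,K/20]$ captures at least half of $\sup|q|$ for every such $q$. By the Hahn–Banach theorem, there is a signed measure $\tau_k$ on this grid with

$$\int q\,d\tau_k=q^{(k-1)}(0),\qquad\|\tau_k\|\le2(40K)^{k-1}.$$

The function $F(l)=(e^{l\zeta}-1)/l$ satisfies $kF^{(k-1)}(0)=\zeta^k$. On $[0,K/20]$, it differs from its Taylor polynomial of degree $K$ by at most

$$2\sum_{j>K}(K/10)^j/j!\le2e^{-K}.$$

Thus $\pi_k(dl)=k\,l^{-1}\tau_k(dl)$ satisfies (C.6).

*Step 3: Constructing the contamination.* For nonempty $A\subset\{1,\dots,k\}$, let $\gamma_A$ be the empirical probability measure of $(w_i)_{i\in A}$. The polarization identity reads

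$$\prod_{i=1}^k([w_i]-1)=\sum_{A\ne\emptyset}(-1)^{k-|A|}\frac{|A|^k}{k!}\,([\gamma_A]-1)^k.$$

The absolute values of its coefficients sum to at most $(2e)^k$.

Substitute this identity into (C.5), apply (C.6), and sum over $k$. Pushing the resulting coefficients forward under $(w,A,l)\mapsto l\gamma_A$ produces a finite signed measure $\Gamma$ on finite positive intensities, with

$$\mathsf m=\int\{\mathrm{PP}(\gamma)-1\}\,\Gamma(d\gamma)+\mathsf e.$$

By (C.3), (C.4), and (C.6),

$$\int\|\gamma\|\,|\Gamma|(d\gamma)\le\sum_{k\ge2}(CK)^{k-1}\|\mu_k\|\le C\eta n\epsilon,\qquad\|\mathsf e\|\le C\eta n\epsilon e^{-K}\le C\eta. \tag{C.7}$$

Let $\Gamma=\Gamma_+-\Gamma_-$ be the Jordan decomposition. Independently of the signs, let $\Lambda_\pm$ be the sum of the points of a Poisson process with intensity $\Gamma_\pm$. Each $\Lambda_\pm$ is a random positive measure on $\mathcal W$, and

$$\mathbb Q_\pm:=E\,\mathrm{PP}(\Lambda_\pm)=\exp\int\{\mathrm{PP}(\gamma)-1\}\,\Gamma_\pm(d\gamma).$$

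It follows that $\mathbb P_1\mathbb Q_-=\mathbb P_0\mathbb Q_+\exp(\mathsf e)$. The mixtures of Poisson processes with intensities $2np_1P_*+\Lambda_-$ and $2np_0P_*+\Lambda_+$ are therefore within $C\eta$ in total variation.

*Step 4: Returning to $n$ observations.* By (C.7) and Markov's inequality, $\|\Lambda_\pm\|\le n\epsilon$ except with probability $C\eta$. On this event, the normalized intensity has the form $(1-\epsilon)p_jP_*+\epsilon P'$ for some probability measure $P'$.

Given the intensity, the process has at least $n$ points except with probability $e^{-cn}$. When it does, $n$ points selected at random without replacement are i.i.d. from the normalized intensity.

Apply any estimator to these points, and choose the nearer of the two subspaces. If the estimator has maximal risk $R$ in model (H), the two error probabilities of this test sum to at most $4R/\delta+C\eta+2e^{-cn}$. By Step 3, they sum to at least $1-C\eta$. Hence $R\ge c\delta\ge ch_H^\beta$, which completes the proof of Theorem 1(ii). ∎
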